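# Approximating Pareto Curves of ω-Regular Objectives in Rectangular Robust Markov Decision Processes with Semi-algebraic Uncertainty

Claude

*Autonomous unpublished manuscript*

**Abstract.** In a rectangular robust Markov decision process, every state carries a compact convex set of transition probabilities. An adversarial nature chooses from this set at each step, and the controller does not see the choice. Interval MDPs are the best-known example. We show that if the sets are semi-algebraic, the Pareto curve of any finite number of ω-regular objectives can be computed to any additive precision, together with computable strategies. No stopping assumption is needed, transitions may vanish, and the uncertainty may couple the actions of a state. The approximation is uniform: one semi-algebraic set approximates the achievable sets of all models in a semi-algebraic family. Consequently, the Pareto curves of discounted rewards in these models converge as the discount rate vanishes. So do the discounted values of finite stochastic games with a public state in which one player observes the whole past and privately knows a fixed parameter. We give no bound on the running time of the algorithm.

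## 1 Introduction

*Robust Markov decision processes* (RMDPs) are Markov decision processes (MDPs) whose transition probabilities are only known to lie in given sets. In an *interval MDP* (IMDP), each probability is confined to an interval [19]. Statistical estimation also leads to ellipsoids and likelihood regions [22], and to sets that couple the actions of a state [26]. A strategy has to work against an adversary, called *nature*, that picks the probabilities anew at every step. The controller sees where the system moves, but not the distribution that moved it.

A specification usually has several competing parts, such as avoiding collisions and visiting a charging station infinitely often. The best possible trade-offs form the *Pareto curve*. For MDPs, it is obtained by linear programming [16] or by optimising weighted sums of the objectives [17].

Hahn, Hashemi, Hermanns, Lahijanian and Turrini [21] posed the multi-objective problem for IMDPs and adapted the weighted-sum method to it. They concluded that the method also handles convex uncertainty sets and all ω-regular properties. However, the method lets a single nature answer a sum of objectives, whereas each objective must hold against its own worst nature. Already in a five-state IMDP, all weighted sums accept a point that no strategy achieves (Section 4.1). The usual translation into a stochastic game does not help, because it shows nature's choices to the controller (Section 4.2). To our knowledge, it has remained open whether Pareto curves can be approximated at all in the generality that Hahn et al. had in mind.

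In this paper, we prove that they can. Uncertainty sets are compact, convex and semi-algebraic, and they are chosen from independently at each state and step. Our results are the following.

1. The Pareto curve of finitely many ω-regular objectives can be computed to any additive precision, with a computable strategy for each output point (Theorem 4). Non-negative total rewards can be added if a bound on their expectation is known (Appendix C).
2. For a semi-algebraic family of models, one computable semi-algebraic set approximates all the achievable sets at once (Theorem 5). In particular, these sets converge along every semi-algebraic curve of models (Corollary 6).
3. Discounted Pareto curves converge as the discount rate vanishes. The same holds for the discounted value of a finite stochastic game with incomplete information on one side, when the state is public, the hidden parameter is fixed, and the informed player observes the whole past (Corollary 14).

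We do not decide exact synthesis queries, and we prove no complexity bound.

Our approach views nature as secretly selecting the objective that it will attack. A weight vector is then the controller's belief about this selection, and it changes with every observed transition. The achievable set is described by a nested fixed point over functions of the belief. Iterating towards it gives no stopping criterion. We therefore bound it from both sides by *templates*, which replace the function space by a finite-dimensional cube on which nested fixed points can be evaluated exactly. The main step, Lemma 12, shows that whenever the two bounds differ, some template improves one of them. The two candidate templates do not depend on the transition probabilities, which is the source of uniformity.

**Related work.** Earlier results come from verification and from game theory.

In verification, single ω-regular objectives have been studied for RMDPs [3] and IMDPs [6]. For several objectives, Chen et al. [13] introduced a set-valued Bellman operator for turn-based stochastic games, showed that these games are not determined, and approximated Pareto curves under a stopping assumption. Brenguier and Forejt [10] solved stopping games with two objectives exactly. The closest result is that of Ashok et al. [4], who approximate Pareto curves in arbitrary turn-based games with reachability objectives. Qualitative combinations are treated in [20]. All these games have finitely many actions, which are observed. Chatterjee et al. [12] approximate parity values of MDPs with finitely many hidden environments, where no adversary acts during the play. That weighted sums are problematic under robustness has also been observed for constrained RMDPs [18].

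In game theory, beliefs and their martingale property go back to Aumann and Maschler [5]. With incomplete information on one side, the limit of the discounted values is known to exist for absorbing games [23], for recursive games [25], and when the informed player controls the transitions [24]; see [28] for more recent progress. It can fail to exist when the hidden information changes over time [27]. We know of no earlier proof for the class in Corollary 14.

Our proofs borrow from several places. The nested fixed point follows de Alfaro and Majumdar [2], and templates are an instance of abstract interpretation [14]. Deriving limits from semi-algebraicity is due to Bewley and Kohlberg [8]; see also [9]. The perturbation argument comes from the theory of viscosity solutions [15], whose comparison principles were applied to repeated games in [11].

**Structure of the paper.** Section 2 fixes notation. Section 3 states the results and develops the algorithm. Section 4 contains two small examples and the application to discounting, and Section 5 concludes. Proofs are in the appendices.

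## 2 Mathematical Preliminaries

We write $\mathrm{Disc}(X)$ for the distributions on a finite set $X$. For vectors in $\mathbb R^n$, we write $q\cdot x$ for the inner product, $q\circ x$ for the componentwise product, $|x|$ and $|x|_1$ for the Euclidean and the $\ell_1$ norm, and $x^+$ for the positive part. The all-ones vector is $\mathbf 1$.

Let $\Delta=\{q\in\mathbb R^n_{\ge0}: |q|_1=1\}$ be the simplex of *weight vectors*. **Every function $v$ on $\Delta$ is extended to $\mathbb R^n_{\geq 0}$ by $v(\tau q)=\tau v(q)$ for $\tau\ge0$.** Inequalities and distances between such functions refer to $\Delta$.

A *body* is a non-empty compact convex set $X\subseteq[0,1]^n$ that is downward closed within the cube. Its *support function* is $h_X(q)=\max_{x\in X}q\cdot x$. We use three standard facts.

- $X=\{x\in[0,1]^n: q\cdot x\le h_X(q)\text{ for all }q\in\Delta\}$.
- If $h_X\le h_{X'}+\varepsilon$, then $(x-\varepsilon\mathbf 1)^+\in X'$ for all $x\in X$.
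- Support functions are convex and 1-Lipschitz for the $\ell_1$ norm, and they form a compact set under uniform convergence. Convergence of bodies means uniform convergence of their support functions.

A set or function is *semi-algebraic* if it is first-order definable over the ordered field of reals, with real parameters. Inputs to algorithms are given by formulas with rational coefficients. Such formulas admit effective quantifier elimination, and a bounded semi-algebraic function on $(0,1)$ has a limit at $0$ [7].

### 2.1 Robust Markov Decision Processes

**Definition 1 (RMDPs).** An *RMDP* $\mathcal M=(S,\bar s,A,\mathcal P)$ consists of a finite set $S$ of states, an initial state $\bar s$, and, for each state $s$, a non-empty finite action set $A(s)$ and a non-empty compact convex set $\mathcal P(s)\subseteq\mathrm{Disc}(S)^{A(s)}$ of *kernels* $P(t\mid a)$. It is *semi-algebraic* if every $\mathcal P(s)$ is. A *semi-algebraic family* $(\mathcal M_\theta)_{\theta\in\Theta}$ has common $S,\bar s,A$, and its sets $\{(\theta,P):\theta\in\Theta,\ P\in\mathcal P_\theta(s)\}$ are semi-algebraic.

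This is the $s$-rectangular model of [26]. In an IMDP, $\mathcal P(s)$ is a product of interval polytopes, one per action; we allow lower bounds to be zero. A turn-based or concurrent stochastic game is obtained by taking the convex hull of the kernels of the opponent's actions. Whatever the controller may see of these actions is recorded in the next state.

A *path* is a finite or infinite sequence $s_0a_0s_1a_1\cdots$ with $a_k\in A(s_k)$. A finite path $\xi$ ends in a state $\mathit{last}(\xi)$.

**Definition 2 (Strategy and Nature).** A *strategy* $\sigma$ maps each finite path $\xi$ to a distribution on $A(\mathit{last}(\xi))$. A *nature* $\pi$ maps it to a kernel in $\mathcal P(\mathit{last}(\xi))$. They induce a measure $\Pr^{\sigma,\pi}$ on infinite paths, under which $\xi$ is extended by $a\,t$ with probability $\sigma(\xi)(a)\cdot\pi(\xi)(t\mid a)$.

Strategies thus see states and actions only, as is usual in robust control. The paths of [21] also carry the probability of each transition taken. The example of Section 4.1 applies under both conventions.

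## 3 Multi-objective Robust Strategy Synthesis for RMDPs

### 3.1 Multi-objective Queries

An *objective* is an ω-regular set of infinite paths, given for instance by an automaton or an LTL formula. Bounded and unbounded reachability are special cases. An upper bound on the probability of an objective is a lower bound for its complement, so we consider lower bounds only.

**Definition 3 (Achievable Set).** Let $\varphi_1,\dots,\varphi_n$ be objectives. A strategy $\sigma$ *achieves* $x\in[0,1]^n$ if $\Pr^{\sigma,\pi}(\varphi_i)\ge x_i$ for every $i$ and every nature $\pi$. The *achievable set* $\mathfrak A$ is the closure of the set of vectors that some strategy achieves. Its maximal points form the *Pareto curve*.

We will see that $\mathfrak A$ is a body. Our main results are as follows.

**Theorem 4.** *There is an algorithm that takes a semi-algebraic RMDP, ω-regular objectives $\varphi_1,\dots,\varphi_n$ and a rational $\varepsilon>0$. It outputs a finite set $X\subseteq\mathbb Q^n$ and, for each $x\in X$, a program computing a strategy that achieves $x$. Every point of $\mathfrak A$ is at most $x+\varepsilon\mathbf 1$ for some $x\in X$.*

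The strategies may use unbounded memory. This is unavoidable even for one Büchi objective in a concurrent game [1].

**Theorem 5.** *Given a semi-algebraic family $(\mathcal M_\theta)_{\theta\in\Theta}$, ω-regular objectives and a rational $\varepsilon>0$, one can compute a semi-algebraic family of bodies $(X_\theta)_{\theta\in\Theta}$ such that*
$$h_{\mathfrak A_\theta}\le h_{X_\theta}\le h_{\mathfrak A_\theta}+\varepsilon\qquad\text{for all }\theta\in\Theta .$$

The set $\Theta$ need not be compact, and $\mathfrak A_\theta$ need not depend continuously on $\theta$.

**Corollary 6.** *For a semi-algebraic family with $\Theta=(0,1)$ and fixed ω-regular objectives, $\mathfrak A_\theta$ converges to a body as $\theta\to0$. If the family has rational coefficients, the limit can be computed to any precision.*

### 3.2 Robust Strategy Synthesis

We first move the differences between the objectives into the transition probabilities.

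**Definition 7 (Basic Model).** A *basic model* has states and actions as in Definition 1, non-empty compact convex kernel sets $\mathcal P_i(s)$ for each *environment* $i\in\{1,\dots,n\}$, and priorities $\Omega\colon S\to\{1,\dots,d\}$. A path is *winning* if the largest priority that it sees infinitely often is even. A strategy achieves $x\in[0,1]^n$ from $s$ if, for each $i$, it wins with probability at least $x_i$ against every nature that uses the sets $\mathcal P_i$. The closure of the set of achieved vectors is $\mathfrak A_s$.

Theorem 5 and Corollary 6 will be proved for families of basic models as well.

**Proposition 8.** *From an RMDP and $n$ objectives one can construct a basic model and a state $s_0$ with $\mathfrak A_{s_0}=\mathfrak A$. Its states, actions and priorities do not depend on $\mathcal P$, and its kernel sets are fixed affine images of those of the RMDP. Each of its strategies can be effectively turned into a strategy of the RMDP that achieves at least the same vectors.*

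Fix a basic model. For a bounded function $v$ on $S\times\Delta$, put
$$\Psi(v)(s,q)=\sup_{\alpha\in\mathrm{Disc}(A(s))}\ \inf_{P_1\in\mathcal P_1(s),\dots,P_n\in\mathcal P_n(s)}\ \sum_{a,t}\alpha(a)\,v\big(t,\;q\circ P(t\mid a)\big),$$
where $P(t\mid a)=(P_i(t\mid a))_{i\le n}$. Nature uses a separate kernel for each environment, and the weights are updated by Bayes' rule.

The operator $\Psi$ is monotone and maps the lattice $\mathcal L$ of all functions $S\times\Delta\to[0,1]$ to itself. It also has two symmetries. For $\beta>0$, a linear function $e$ of $q$, and $\lambda\in\mathbb R^n_{>0}$,
$$\Psi(\beta v+e)=\beta\,\Psi(v)+e,\qquad \Psi(v^\lambda)=\Psi(v)^\lambda,\quad\text{where } v^\lambda(t,q)=v(t,\lambda\circ q). \tag{1}$$
Note that on $\Delta$ every affine function, and in particular every constant, is linear.

Let $F$ be a monotone map on $\mathcal L$ or on $[0,1]^S$. Write $u\triangleleft_j v$ for the element that agrees with $u$ at states of priority at most $j$, and with $v$ elsewhere. Let $F_0=F$. For $j\geq1$, let $F_j(v)$ be the greatest fixed point (for even $j$) or the least fixed point (for odd $j$) of
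$$u\mapsto F_{j-1}(u\triangleleft_j v).$$
Then $F_d(v)$ does not depend on $v$, and we denote it by $[\![F]\!]$. It is monotone in $F$.

**Proposition 9.** *Each $\mathfrak A_s$ is a body, and its support function is $V(s,\cdot)$, where $V=[\![\Psi]\!]$.*

We bound $V$ by nested fixed points in finite dimension.

**Definition 10 (Templates).** A *template* is a bounded semi-algebraic function $\Gamma\colon S\times\Delta\times[0,1]\to\mathbb R$ that is continuous and non-decreasing in its last argument. For $u\in[0,1]^S$, let $\Gamma[u](t,q)=\Gamma(t,q,u_t)$. Define monotone maps on $[0,1]^S$ by
$$\begin{aligned}
\Psi^+_\Gamma(u)_s&=\min\big\{w\in[0,1]:\ \Gamma(s,q,w)\ge\min\{\Psi(\Gamma[u])(s,q),\,\Gamma(s,q,1)\}\ \text{ for all }q\in\Delta\big\},\\
\Psi^-_\Gamma(u)_s&=\max\big\{w\in[0,1]:\ \Gamma(s,q,w)\le\max\{\Psi(\Gamma[u])(s,q),\,\Gamma(s,q,0)\}\ \text{ for all }q\in\Delta\big\}.
\end{aligned}$$

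By (1), adding a constant to $\Gamma$ does not change these maps.

**Lemma 11 (Soundness).** *If $\Gamma[0]\ge0$ and $V\le\Gamma[1]$, then $V\le\Gamma\big[[\![\Psi^+_\Gamma]\!]\big]$. If $\Gamma[1]\le1$ and $V\ge\Gamma[0]$, then $V\ge\Gamma\big[[\![\Psi^-_\Gamma]\!]\big]$.*

Enumerate all first-order formulas with parameter variables. Let $\mathcal T_k$ be the set of templates whose graph is defined by one of the first $k$ formulas, for some real values of the parameters. Every template belongs to $\mathcal T_k$ for all large $k$.

> **Algorithm 1.** Start with $Z_0=1$ and $Y_0=0$. For $k=0,1,2,\dots$, until $Z_k-Y_k\le\varepsilon$:
>
> 1. Let $B^+$ be the pointwise infimum of $Z_k$ and of all $\Gamma\big[[\![\Psi^+_\Gamma]\!]\big]$ with $\Gamma\in\mathcal T_k$, $\Gamma[0]\ge0$ and $\Gamma[1]\ge Z_k$.
> 2. Let $B^-$ be the pointwise supremum of $Y_k$ and of all $\Gamma\big[[\![\Psi^-_\Gamma]\!]\big]$ with $\Gamma\in\mathcal T_k$, $\Gamma[1]\le1$ and $\Gamma[0]\le Y_k$.
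> 3. Let $Z_{k+1}(s,\cdot)$ be the support function of $\{x\in[0,1]^n: q\cdot x\le B^+(s,q)\text{ for all }q\in\Delta\}$.
> 4. Let $Y_{k+1}(s,q)=\sup_{q'\in\Delta}\big(B^-(s,q')-|q-q'|_1\big)$.

We regard $Z_k$ and $Y_k$ as defined for all $k$, ignoring the stopping test. Let $\mathcal H\subseteq\mathcal L$ consist of the functions that are, at every state, the support function of a body. The next lemma is the core of the paper.

**Lemma 12 (Separation).** *Let $Z\in\mathcal H$, and let $Y\in\mathcal L$ be continuous with $Y\le Z$ and $Y\neq Z$. There are templates $\Gamma^+,\Gamma^-$, a state $s_*$ and weight vectors $q_+,q_-$ such that:*

1. *$\Gamma^+[0]\ge0$, $\ \Gamma^+[1]\ge Z$, $\ \Gamma^-[1]\le1$ and $\Gamma^-[0]\le Y$;*
2. *$\Gamma^+(s_*,q_+,\tfrac12)<Z(s_*,q_+)$ and $\Gamma^-(s_*,q_-,\tfrac12)>Y(s_*,q_-)$;*
3. *$\Psi^+_{\Gamma^+}\le\Psi^-_{\Gamma^-}$ in every basic model with state set $S$ and $n$ environments.*

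By item 3, in any given model $[\![\Psi^+_{\Gamma^+}]\!]_{s_*}\le\frac12$ or $[\![\Psi^-_{\Gamma^-}]\!]_{s_*}\ge\frac12$. By item 2, one of the two bounds then improves by an amount that does not depend on the model. A compactness argument turns this into uniform convergence.

**Theorem 13.** *For all $S$, $n$, $\Omega$ and $\varepsilon>0$ there is a $k$ such that every basic model with these data satisfies*
$$Y_k\le V\le Z_k\le Y_k+\varepsilon .$$
*This holds for arbitrary compact convex kernel sets. For a semi-algebraic model or family, $Y_k$ and $Z_k$ are semi-algebraic, jointly in $q$ and the family parameter, and defining formulas can be computed.*

## 4 Case Studies

The first two examples are IMDPs with absorbing states $t_1,t_2$ and the objectives "reach $t_1$" and "reach $t_2$".

### 4.1 Weighted Sums Accept Unachievable Points

From $\bar s$, a fair coin leads to $u$ or $u'$. In $u$, the controller chooses between $t_1$ and $t_2$. In $u'$, the only action leads to $t_1$ and to $t_2$, each with probability in $[\frac14,\frac34]$.

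A strategy that chooses $t_1$ with probability $y$ guarantees exactly $(\frac y2+\frac18,\frac{1-y}2+\frac18)$. Hence $x_1+x_2\le\frac34$ on $\mathfrak A$. On the other hand, the optimal robust value of the $q$-weighted sum is
$$\tfrac58\max(q_1,q_2)+\tfrac38\min(q_1,q_2)\ge\tfrac12 .$$
So the unachievable point $(\frac12,\frac12)$ passes every weighted-sum test. The synthesis algorithm of [21] rejects only when such a test fails, and therefore it does not reject this point. The cause is the identity asserted there between the robust value of a weighted sum and the weighted sum of the robust values. Our operator uses two kernels in $u'$ and gives the correct value $V(\bar s,q)=\frac12\max(q_1,q_2)+\frac18$.

### 4.2 Hidden Choices Matter

Now let the only action of $\bar s$ lead to $t_1$ and to $u$, each with probability in $[\frac14,\frac34]$, where $u$ is as before. Choosing $t_1$ in $u$ with probability $y$ guarantees $(\frac14+\frac{3y}4,\frac{1-y}4)$. So $x_2=\frac14$ forces $x_1\le\frac14$.

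Consider instead the game in which nature openly picks one of the two extreme distributions. There the controller achieves $(\frac34,\frac14)$: it moves to $t_2$ with probability $1$ if $u$ was given probability $\frac14$, and with probability $\frac13$ otherwise. Results for games with observed moves thus do not transfer to IMDPs through this translation.

### 4.3 Vanishing Discount Rates

For a rate $\theta\in(0,1)$, the *discounted payoff* of rewards $r_0,r_1,\dots\in[0,1]$ is $\sum_k\theta(1-\theta)^kr_k$.

A finite *stochastic game with incomplete information on one side* is played as follows. A parameter $i\le n$ is drawn once according to $q\in\Delta$ and told only to the minimiser. In state $s$, the maximiser picks $a$ and the minimiser simultaneously picks $b$. The reward is $r_i(s,a,b)\in[0,1]$. The next state and a signal are drawn from a law that depends on $(i,s,a,b)$. The maximiser observes the states, the signals and her own actions. The minimiser observes the whole past.

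**Corollary 14.** *(a) In a semi-algebraic RMDP with $n$ reward structures valued in $[0,1]$, the achievable set for the expected discounted payoffs converges as $\theta\to0$.*

*(b) In every game as above, the discounted value converges as $\theta\to0$, uniformly in $q$.*

*In both cases, the limit can be computed to any precision if the data are rational.*

## 5 Concluding Remarks

We have shown that Pareto curves of ω-regular objectives can be approximated in rectangular RMDPs with semi-algebraic convex uncertainty, although nature's choices are hidden and no stopping assumption is made. The number of refinement rounds depends only on the states, priorities, number of environments and precision of the basic model. This uniformity also yields limits for vanishing discount rates.

Our convergence proof rests on compactness and gives no explicit bound on that number. Finding one, and finding small classes of templates that work well in practice, are natural next steps.

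## A Proofs of the Results

### A.1 Proof of Proposition 8

We let the controller give up objectives irrevocably. The new states are a sink $\bot$ and the pairs $(s,I)$ with $I\subseteq\{1,\dots,n\}$, starting from $(\bar s,\{1,\dots,n\})$. The actions in $(s,I)$ are the pairs $(a,J)$ with $a\in A(s)$ and $J\subseteq I$.

Each $P\in\mathcal P(s)$ gives a kernel of environment $i$. Under it, $(a,J)$ leads to $\bot$ if $i\notin J$, and otherwise to $(t,J)$ with probability $P(t\mid a)$.

The sets $I$ decrease along a play to some $I_\infty$. Call a path winning if it avoids $\bot$ and its projection satisfies $\varphi_j$ for all $j\in I_\infty$. This condition is ω-regular. The product with a deterministic parity automaton for it is the required basic model. The automaton's state is determined by the path, so we ignore it below.

Let $\sigma'$ achieve $x$ in the new model. In $\mathcal M$, simulate $\sigma'$, keeping the sets $J$ private and never entering $\bot$. Conditioning on the visible path gives an equivalent strategy $\sigma$ in the sense of Definition 2, whose probabilities are ratios of finite sums. Any nature $\pi$ of $\mathcal M$ is a nature of environment $i$ that ignores the sets $J$. The two plays coincide until $i$ is given up, and winning in environment $i$ implies $i\in I_\infty$ and hence $\varphi_i$. So $\Pr^{\sigma,\pi}(\varphi_i)\ge x_i$.

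Conversely, let $\sigma$ achieve $x$ in $\mathcal M$, and let $\varepsilon>0$. Let $x_j(\xi)$ be the infimum, over all natures, of the probability of $\varphi_j$ when the play is continued from $\xi$ with $\sigma$. Let $\sigma'$ play as $\sigma$ and give up $j$ as soon as $x_j(\xi)<\varepsilon$. The sets $J$ are determined by the path, so a nature of environment $i$ amounts to a nature $\pi$ of $\mathcal M$.

If $j\in I_\infty$, the conditional probability of $\varphi_j$ stays at least $\varepsilon$ forever. By Lévy's zero-one law, $\varphi_j$ then holds almost surely. Hence $\sigma'$ wins in environment $i$ with probability $\Pr^{\sigma,\pi}(i\in I_\infty)$.

Let $\pi'$ follow $\pi$ until $i$ is given up, and then keep the conditional probability of $\varphi_i$ below $\varepsilon$. Then
$$x_i\le{\Pr}^{\sigma,\pi'}(\varphi_i)\le{\Pr}^{\sigma,\pi}(i\in I_\infty)+\varepsilon .$$
So $\sigma'$ achieves $(x-\varepsilon\mathbf 1)^+$, and the two closures coincide. ∎

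### A.2 Proof of Proposition 9

For $v\in\mathcal H$, let $X_t(v)$ be the body with support function $v(t,\cdot)$. Consider the vectors $x\in[0,1]^n$ for which there are $\alpha$ and $y_{a,t}\in X_t(v)$ with
$$x_i\le\min_{P\in\mathcal P_i(s)}\sum_{a,t}\alpha(a)P(t\mid a)\,y_{a,t,i}\qquad\text{for all }i. \tag{2}$$
They form a body, since the tuples $(\alpha(a)y_{a,t})_{a,t}$ range over a compact convex set and the right side is concave in them. For fixed $\alpha$, the minimax theorem lets us exchange the maximum over the $y_{a,t}$ with the minimum over the kernels. Hence the support function of this body is $\Psi(v)(s,\cdot)$. So $\Psi$ maps $\mathcal H$ to itself, and it is non-expansive by (1) and monotonicity.

By induction, every $\Psi_j$ is a non-expansive map on $\mathcal H$. Indeed, define
$$u_{l+1}=\Psi_{j-1}(u_l\triangleleft_j v),$$
starting from $u_0=1$ for even $j$ and from $u_0=0$ for odd $j$. This sequence is monotone in the compact set $\mathcal H$, so it converges uniformly to a fixed point. By monotonicity, that is the extreme fixed point $u=\Psi_j(v)$ in $\mathcal L$. Each $u_l$ is non-expansive in $v$, and hence so is $u$.

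The *$j$-game* from $s$ stops when, after at least one step, it enters a state of priority greater than $j$. Let $H_j$ be the set of stopped paths, and $W_j$ the set of winning paths that never stop. We prove two claims for all $v\in\mathcal H$, $s\in S$ and $\varepsilon>0$.

**(C$_j$)** For each $x\in X_s(\Psi_j(v))$, there are a strategy $\sigma$ and vectors $y_\xi\in X_{\mathit{last}(\xi)}(v)$ such that, for every $i$ and every nature $\pi$ of environment $i$,
$${\Pr}^{\sigma,\pi}(W_j)+\sum_{\xi\in H_j}{\Pr}^{\sigma,\pi}(\xi)\,y_{\xi,i}\ge x_i-\varepsilon .$$

**(N$_j$)** For each $\sigma$ and $q\in\mathbb R^n_{\ge0}$, there are natures $\pi_i$ of the environments such that, with $q^\xi=(q_i\Pr^{\sigma,\pi_i}(\xi))_{i\le n}$,
$$\sum_iq_i{\Pr}^{\sigma,\pi_i}(W_j)+\sum_{\xi\in H_j}v(\mathit{last}(\xi),q^\xi)\le\Psi_j(v)(s,q)+\varepsilon|q|_1 .$$

For $j=0$, these are (2) and the definition of $\Psi$.

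For $j\ge1$, the $j$-game is a sequence of *rounds*. Each round is a $(j-1)$-game, and a new one starts at each visit to priority $j$. When a round ends in such a path $\xi$, we apply the induction hypothesis again. For (C), we apply it to the vector $y_\xi$. For (N), we apply it to the weights $q^\xi$ and the continuation of $\sigma$. In each round, the weights $q^\xi$ have total mass at most $|q|_1$.

*Even $j$.* For (C$_j$), use the terminal function $u\triangleleft_jv$ and precision $\varepsilon2^{-k}$ in round $k$. Since $y_{\xi,i}\le1$, the contribution of the first $k$ rounds plus the probability of starting round $k+1$ is at least $x_i-\varepsilon$. Paths with infinitely many rounds are winning, so we may let $k\to\infty$.

For (N$_j$), choose $l$ with $u_l\le u+\varepsilon/2$. Play $l$ rounds with the terminal functions $u_{l-1}\triangleleft_jv,\dots,u_0\triangleleft_jv$ and total error $\varepsilon/2$. Whatever follows a path $\xi$ that completes these rounds contributes at most $|q^\xi|_1=u_0(\mathit{last}(\xi),q^\xi)$.

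*Odd $j$.* For (C$_j$), choose $l$ with $u_l\ge u-\varepsilon/2$, so that $(x-\frac\varepsilon2\mathbf 1)^+\in X_s(u_l)$. Play $l$ rounds with the terminal functions $u_{l-1}\triangleleft_jv,\dots,u_0\triangleleft_jv$ and total error $\varepsilon/2$. Whatever follows contributes at least $0=u_0$.

For (N$_j$), use $u\triangleleft_jv$ and precision $\varepsilon2^{-k}$ in round $k$. Since $u\ge0$, the first $k$ rounds contribute at most $u(s,q)+\varepsilon|q|_1$. Paths with infinitely many rounds are losing, so we may let $k\to\infty$.

The $d$-game never stops. Thus (C$_d$) gives $X_s(V)\subseteq\mathfrak A_s$, and (N$_d$) gives the reverse inclusion. ∎

### A.3 Proof of Lemma 11

Write $F=\Psi^+_\Gamma$. We show the following by induction on $j$, for all $v\in\mathcal L$ and $u\in[0,1]^S$:
$$v\le\Gamma[u]\ \text{ and }\ \Psi_j(v)\le\Gamma[1]\quad\Longrightarrow\quad\Psi_j(v)\le\Gamma[F_j(u)].$$
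For $j=0$, we have $\Psi(v)\le\min\{\Psi(\Gamma[u]),\Gamma[1]\}\le\Gamma[F(u)]$.

Let $j>0$ be even, and put $f=\Psi_j(v)=\Psi_{j-1}(f\triangleleft_jv)$. By continuity of $\Gamma$ in its last argument, there is a least $u'$ with $f\le\Gamma[u']$. The induction hypothesis gives $f\le\Gamma[F_{j-1}(u'\triangleleft_ju)]$. Hence $u'\le F_{j-1}(u'\triangleleft_ju)$, and so $u'$ is below the greatest fixed point $F_j(u)$.

Let $j$ be odd. Put $u'=F_j(u)$ and $f=\min\{\Gamma[u'],\Psi_j(v)\}$, which lies in $\mathcal L$ because $\Gamma[0]\ge0$. By monotonicity, $\Psi_{j-1}(f\triangleleft_jv)\le\Psi_j(v)\le\Gamma[1]$. The induction hypothesis then gives
$$\Psi_{j-1}(f\triangleleft_jv)\le\Gamma[F_{j-1}(u'\triangleleft_ju)]=\Gamma[u'].$$
So $\Psi_{j-1}(f\triangleleft_jv)\le f$, and the least fixed point $\Psi_j(v)$ is at most $f\le\Gamma[u']$.

Taking $j=d$, $v=0$ and $u=1$ proves the first assertion. The argument used only the monotonicity of $\Psi$, so reversing all orders proves the second. ∎

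### A.4 Proof of Lemma 12

**Step 0: passing to a face.** Choose a minimal face of $\Delta$ on which $Y\ne Z$. The values of $\Psi(v)$ on a face depend only on the values of $v$ on that face. So it suffices to construct the templates there, and to set $\Gamma^+=1$ and $\Gamma^-=0$ elsewhere. Points at which a template is constant in $w$ impose no condition in Definition 10.

We may therefore assume that $Y=Z$ on the relative boundary of $\Delta$. Let $m=\max(Z-Y)>0$.

**Step 1: a good contact point.** For $0<\delta<1$, put
$$Y_\delta(t,q)=\min_{\lambda\in\mathbb R^n_{\ge0}}\Big(Y(t,\lambda\circ q)+|\lambda-\mathbf 1|^2/\delta\Big)\qquad(q\in\Delta).$$
Then $Y_\delta\le Y$, and every minimiser satisfies $|\lambda-\mathbf 1|\le\sqrt\delta$. Hence $Y_\delta$ is continuous and tends uniformly to $Y$ as $\delta\to0$.

For interior $q$, substitute $q'=\lambda\circ q$. This writes $Y_\delta(t,q)$ as the minimum over $q'\in[0,2]^n$ of $Y(t,q')+\sum_i(q'_i/q_i-1)^2/\delta$. These functions of $q$ have locally uniformly bounded second derivatives. Thus $-Y_\delta(t,\cdot)$ is locally *semiconvex* in the interior: locally, it becomes convex after adding a multiple of $|q|^2$. The same then holds for
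$$f_t(q)=Z(t,q)+\kappa Z(t,q)^2+\kappa|q|^2-Y_\delta(t,q)\qquad(\kappa>0)$$
and for $f=\max_tf_t$.

Let $\ell$ range over the vectors with $\ell\cdot\mathbf 1=0$ and $|\ell|\le\kappa$. Fix $\delta$ and $\kappa$ so small that $\sqrt\delta<m/2$ and $f_t(q)+\ell\cdot q$ always differs from $(Z-Y)(t,q)$ by at most $m/4$. Every maximiser $(t,q)$ of $f_t(q)+\ell\cdot q$ then satisfies
$$Z(t,q)-Y(t,q)\ge m/2. \tag{3}$$
So the set $K$ of all points $q$ that occur in such maximisers lies in a compact part of the interior.

Suppose $n\ge2$. Then $K$ is not a null set. This is Jensen's lemma (cf. [15, Lemma A.3]), and we recall the argument. Let $q,q'\in K$ be close, with slopes $\ell,\ell'$. Semiconvexity and maximality give a constant $C_0$ such that, for small $h$ parallel to $\Delta$,
$$f(q)-\ell\cdot h-C_0|h|^2\le f(q+h)\le f(q')-\ell'\cdot(q+h-q').$$
Also $f(q')\le f(q)-\ell\cdot(q'-q)$. Together these give
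$$(\ell'-\ell)\cdot h\le(\ell'-\ell)\cdot(q'-q)+C_0|h|^2 .$$
For $q'=q$, this shows that the slope is determined by $q$. Otherwise, taking $h$ of length $2|q'-q|$ in the direction of $\ell'-\ell$ gives $|\ell'-\ell|\le4C_0|q'-q|$. So a locally Lipschitz map sends $K$ onto a ball of dimension $n-1$, and $K$ cannot be null.

By Alexandrov's theorem [15, Theorem A.2], a convex function has a second-order Taylor expansion almost everywhere. At a Lebesgue density point of $\{Z(t,\cdot)=Z(t',\cdot)\}$ where both expansions exist, they coincide.

We can therefore fix $\ell$ and a maximiser $(s_*,\bar q)$ with the following property: every $Z(t,\cdot)$ has a second-order expansion at $\bar q$, and states with the same value at $\bar q$ have the same expansion. For $n=1$, any maximiser will do.

**Step 2: normalisation.** Let $\lambda$ be a minimiser in $Y_\delta(s_*,\bar q)$, and put $z_*=Z(s_*,\bar q)$ and $\beta=1+2\kappa z_*$. Expand $Z^2$ around $z_*$ and $|q|^2$ around $\bar q$. Maximality then provides an affine function $e$ such that
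$$\tilde Z=\beta Z+e\qquad\text{and}\qquad\tilde Y=Y^\lambda+|\lambda-\mathbf 1|^2/\delta$$
satisfy
$$\tilde Z+\kappa(Z-z_*)^2+\kappa|q-\bar q|^2\ \le\ Y_\delta\ \le\ \tilde Y, \tag{4}$$
with equality throughout at $(s_*,\bar q)$.

Let $U=\{t:\tilde Z(t,\bar q)=\tilde Y(t,\bar q)\}$, so that $s_*\in U$. For $t\in U$, (4) shows that $Z(t,\bar q)=z_*$ and that $(t,\bar q)$ is a maximiser. Hence all $\tilde Z(t,\cdot)$ with $t\in U$ have the same second-order Taylor polynomial $p$ at $\bar q$. By (3) and (4), every $t\in U$ also satisfies
$$Z(t,\bar q)>0,\qquad Y(t,\lambda\circ\bar q)\le Y_\delta(t,\bar q)\le1-m/2<|\lambda\circ\bar q|_1. \tag{5}$$

Put $D(t,q)=|q-\bar q|^2+[t\notin U]$, where the bracket is $1$ if $t\notin U$ and $0$ otherwise. By (4) and compactness, there is $b>0$ with $\tilde Z+3bD\le\tilde Y$.

**Step 3: the templates.** There is a continuous semi-algebraic function $g^+$ with
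$$|g^+-\tilde Z-bD|\le bD/2$$
that equals $p+b|q-\bar q|^2$ near $\bar q$ for all $t\in U$.

To construct it, choose $r_0\le1$ such that this polynomial satisfies the bound within distance $2r_0$ of $\bar q$, for all $t\in U$. Choose polynomials $p_t$ within $br_0^2/2$ of $(\tilde Z+bD)(t,\cdot)$ on $\Delta$. For $t\notin U$, use $p_t$. For $t\in U$, interpolate between $p+b|q-\bar q|^2$ and $p_t$ with a continuous semi-algebraic cut-off between the radii $r_0$ and $2r_0$.

With $g^-=g^++bD$, we have
$$g^+\ge\tilde Z+bD/2,\qquad g^-\le\tilde Y-bD/2, \tag{6}$$
and the four functions $g^+,g^-,\tilde Z,\tilde Y$ agree at $(s_*,\bar q)$.

Let $r\in(0,1)$ be small, let $O=\{q\in\Delta:|q-\bar q|<r\}$, and let $c=br^2/2<1$. Define $\psi(w)=w+w(c-w)$ on $[0,c]$, and $\psi(w)=w$ elsewhere. This is an increasing bijection of $\mathbb R$ that fixes $0$ and $c$, and its slopes lie in $[1-c,1+c]$.

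For convenience, we rescale the last argument of templates to range over $[0,c]$. Set
$$\tilde\Gamma^+(t,q,w)=\begin{cases}g^+(t,q)-c+\psi(w)&\text{on }U\times O,\\ g^+(t,q)-c&\text{elsewhere,}\end{cases}$$
$$\tilde\Gamma^-(t,q,w)=\begin{cases}g^-(t,q)+w&\text{on }U\times O,\\ g^-(t,q)+c&\text{elsewhere.}\end{cases}$$
Define $\Gamma^\pm$ by undoing the normalisation:
$$\beta\,\Gamma^++e=\tilde\Gamma^+,\qquad(\Gamma^-)^\lambda+|\lambda-\mathbf 1|^2/\delta=\tilde\Gamma^- .$$
These are templates.

Outside $U\times O$ we have $D\ge r^2$. So (6) gives $\tilde\Gamma^+[c]\ge\tilde Z$ and $\tilde\Gamma^-[0]\le\tilde Y$ everywhere, that is, $\Gamma^+[c]\ge Z$ and $\Gamma^-[0]\le Y$.

Where the templates do not depend on $w$, this already gives $\Gamma^+[0]\ge0$ and $\Gamma^-[c]\le1$. For $(t,q)\in U\times O$, we have
$$\Gamma^+[0](t,q)\ge Z(t,q)-c,\qquad\Gamma^-[c](t,\lambda\circ q)\le Y(t,\lambda\circ q)+c .$$
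By (5), for small $r$ the first quantity is non-negative and the second is at most $|\lambda\circ q|_1$. This proves item 1.

Item 2 holds with $q_+=\bar q$ and $q_-=\lambda\circ\bar q/|\lambda\circ\bar q|_1$. At these points the templates are strictly increasing in $w$, and they touch $Z$ at $w=c$ and $Y$ at $w=0$, respectively.

**Step 4: reduction of item 3 to a single transition.** By (1), $\Gamma^\pm$ and $\tilde\Gamma^\pm$ induce the same maps in Definition 10. Fix $u\in[0,c]^S$. At a state $s\notin U$, the upper map has value $0$ and the lower map has value $c$. For $s\in U$ and $q\in O$, put
$$a^+(q)=\Psi(\tilde\Gamma^+[u])(s,q)-g^+(s,q)+c,\qquad a^-(q)=\Psi(\tilde\Gamma^-[u])(s,q)-g^-(s,q).$$
The values of the two maps at $s$ are $\psi^{-1}(\sup_Oa^+)$ and $\inf_Oa^-$, each truncated to $[0,c]$. So it suffices to prove
$$a^+(q')\le\psi(a^-(q''))\qquad\text{for all }q',q''\in O .$$
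We do this separately for each choice of $\alpha$ and of arbitrary kernels $P_1,\dots,P_n$. The infimum and supremum in $\Psi$ can then be taken on both sides, since $\psi$ is continuous and increasing.

For an outcome $o=(a,t)$, write $t_o=t$ and $L_o=\alpha(a)P(t\mid a)\in\mathbb R^n_{\ge0}$. Discard the outcomes with $L_o=0$. We have $\sum_oL_o=\mathbf 1$, so
$$\mu_o=\bar q\cdot L_o,\qquad\mu'_o=q'\cdot L_o,\qquad\mu''_o=q''\cdot L_o$$
are probability distributions. Let
$$R^\pm(q)=\sum_og^\pm(t_o,q\circ L_o)-g^\pm(s,q).$$

Define $w_o\in\{u_{t_o},c\}$ by
$$\tilde\Gamma^-[u](t_o,q''\circ L_o)=g^-(t_o,q''\circ L_o)+\mu''_ow_o .$$
Since $w_o\ge u_{t_o}\ge0$, we also have
$$\tilde\Gamma^+[u](t_o,q'\circ L_o)\le g^+(t_o,q'\circ L_o)+\mu'_o\big(\psi(w_o)-c\big).$$
With $\bar w=\sum_o\mu''_ow_o$, it remains to show that
$$R^+(q')+\sum_o\mu'_o\psi(w_o)\ \le\ \psi\big(\bar w+R^-(q'')\big). \tag{7}$$

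**Step 5: proof of (7).** Write $L_o=\mu_o(\mathbf 1+\zeta_o)$. The vectors $\zeta_o$ lie in $\{\zeta\ge-\mathbf 1:\bar q\cdot\zeta=0\}$, which is compact because $\bar q$ is interior. The quantity
$$Q=\sum_oD(t_o,\bar q\circ L_o)=\sum_o\mu_o\big(|\bar q\circ\zeta_o|^2+[t_o\notin U]\big)$$
measures how much the transition moves the belief or leaves $U$. Since $g^-=g^++bD$ and $D(s,\bar q)=0$,
$$R^-(\bar q)=R^+(\bar q)+bQ. \tag{8}$$
We show that every error term is small compared with $Q$.

There are a constant $C$ and a function $\omega$ with $\omega(r)\to0$ as $r\to0$, both independent of the model and of $u$, $\alpha$ and the kernels, such that for $q\in O$,
$$\sum_o\mu_o|\zeta_o|^2\le CQ,\qquad|R^\pm(q)|\le CQ,\qquad|R^\pm(q)-R^\pm(\bar q)|\le\omega(r)Q. \tag{9}$$

The first bound holds because $\bar q$ is interior. For the other two, let $g$ be the homogeneous extension of the polynomial that agrees near $\bar q$ with $g^\pm(t,\cdot)$ for all $t\in U$. Euler's identity $g(q)=\nabla g(q)\cdot q$ and $\sum_oL_o=\mathbf 1$ give $R^\pm(q)=\sum_o\mu_o\rho_{t_o}(q,\zeta_o)$, where
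$$\rho_t(q,\zeta)=g^\pm(t,q+q\circ\zeta)-\nabla g(q)\cdot(q+q\circ\zeta).$$
So it suffices that the ratios
$$\frac{\rho_t(q,\zeta)}{|\bar q\circ\zeta|^2+[t\notin U]}$$
are bounded and equicontinuous in $q$ on a fixed closed ball around $\bar q$. (If the denominator vanishes, so does $\rho_t$.) For $t\in U$ and $|\zeta|$ below a fixed small threshold, this follows from Taylor's formula
$$\rho_t(q,\zeta)=\int_0^1(1-\tau)\,(q\circ\zeta)^{\top}\,\nabla^2g(q+\tau\,q\circ\zeta)\,(q\circ\zeta)\,d\tau .$$
For all other $(t,\zeta)$, the denominator is bounded away from zero and $\rho_t$ is continuous on a compact set. This proves (9).

Next, $\mu'_o=\mu_o(1+(q'-\bar q)\cdot\zeta_o)$, and likewise for $\mu''_o$. Hence $|\mu'_o-\mu''_o|\le2r\mu_o|\zeta_o|$, and $\mu''_o\ge\mu_o/2$ when $r$ is small. Let $\Sigma=\sum_o\mu''_o(w_o-\bar w)^2$. Then
$$\begin{aligned}
\sum_o(\mu'_o-\mu''_o)\psi(w_o)&=\sum_o(\mu'_o-\mu''_o)\big(\psi(w_o)-\psi(\bar w)\big)\\
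&\le\sum_o4r\mu_o|\zeta_o|\,|w_o-\bar w|\\
&\le\sum_o\mu_o\big(\tfrac12(w_o-\bar w)^2+8r^2|\zeta_o|^2\big)\ \le\ \Sigma+8Cr^2Q .
\end{aligned}$$
On $[0,c]$, the function $\psi$ is quadratic with leading coefficient $-1$, so $\sum_o\mu''_o\psi(w_o)=\psi(\bar w)-\Sigma$. Therefore the left side of (7) is at most
$$\psi(\bar w)+R^+(q')+8Cr^2Q .$$
By the bounds on the slopes of $\psi$, the right side is at least
$$\psi(\bar w)+R^-(q'')-c\,|R^-(q'')| .$$
By (8) and (9), the right side minus the left side is thus at least
$$\big(b-2\omega(r)-8Cr^2-cC\big)\,Q .$$
This is non-negative for all sufficiently small $r$, and the threshold does not depend on the model. ∎

### A.5 Proof of Theorem 13

By Proposition 9, $V\in\mathcal H$, and in particular $V$ is 1-Lipschitz. By Lemma 11 and induction,
$$Y_k\le B^-\le Y_{k+1}\le V\le Z_{k+1}\le B^+\le Z_k .$$
Moreover $Z_k\in\mathcal H$, and $Y_k$ is 1-Lipschitz.

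Suppose that for every $k$ some model $\mathcal B_k$ has $\max(Z_k-Y_k)>\varepsilon$. Write $Z_j^k$ and $Y_j^k$ for the bounds of round $j$ in $\mathcal B_k$. By compactness and a diagonal argument, there is a subsequence of indices $k$ along which $Z_j^k\to Z_j^\infty$ and $Y_j^k\to Y_j^\infty$ uniformly, for every $j$.

As $j\to\infty$, the functions $Z_j^\infty$ decrease uniformly to some $Z\in\mathcal H$, and the $Y_j^\infty$ increase uniformly to a continuous $Y\le Z$. The gap is non-increasing in $j$, so $\max(Z_j^k-Y_j^k)>\varepsilon$ for $k\ge j$. Hence $\max(Z-Y)\ge\varepsilon$.

Apply Lemma 12 to $Z$ and $Y$. Choose $\eta>0$ such that both inequalities of item 2 hold with margin $2\eta$. Choose $j$ so large that
$$\Gamma^++\eta,\ \Gamma^--\eta\in\mathcal T_j,\qquad Z_j^\infty\le Z+\eta/2,\qquad Y_j^\infty\ge Y-\eta/2 .$$
By item 1, round $j$ in $\mathcal B_k$ uses both shifted templates, for all large $k$ in the subsequence. By item 3, in $\mathcal B_k$ we have $[\![\Psi^+_{\Gamma^+}]\!]_{s_*}\le\frac12$ or $[\![\Psi^-_{\Gamma^-}]\!]_{s_*}\ge\frac12$. Therefore
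$$Z_{j+1}^k(s_*,q_+)\le Z(s_*,q_+)-\eta\qquad\text{or}\qquad Y_{j+1}^k(s_*,q_-)\ge Y(s_*,q_-)+\eta .$$
One alternative holds for infinitely many $k$. This contradicts $Z_{j+1}^\infty\ge Z$ or $Y_{j+1}^\infty\le Y$.

For effectivity, note that being a template is a first-order condition on the parameters of a formula. Suprema and infima of definable families are definable, and so are least and greatest fixed points of a definable monotone map on $[0,1]^S$. Each line of Algorithm 1 thus turns formulas into formulas, with the parameter of a family carried along as a free variable. ∎

### A.6 Proofs of Theorem 5 and Corollaries 6 and 14

*Theorem 5.* By Proposition 8, it suffices to treat a semi-algebraic family of basic models with initial state $s_0$. Run Algorithm 1 on the family. The condition "$Z_k-Y_k\le\varepsilon$ for all $\theta$" is decidable, and it eventually holds by Theorem 13. Output the bodies with support functions $Z_k(s_0,\cdot)$. ∎

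*Corollary 6.* Given $\varepsilon$, take $k$ from Theorem 13. For fixed $q$, the value $Z_k(s_0,q)$ is a bounded semi-algebraic function of $\theta$, so it has a limit at $0$. Hence the upper and lower limits of $h_{\mathfrak A_\theta}(q)$ differ by at most $\varepsilon$. Since $\varepsilon$ is arbitrary, the support functions converge pointwise, and by compactness they converge uniformly to a support function. The limit of $Z_k(s_0,\cdot)$ is first-order definable and lies within $\varepsilon$ of it. ∎

*Corollary 14.* Add a winning and a losing sink. In environment $i$, let a step with reward $r_i$ lead to the winning sink with probability $\theta r_i$, to the losing sink with probability $\theta(1-r_i)$, and otherwise proceed as before. The winning probability is then the expected discounted payoff. For (a), this defines a semi-algebraic family of basic models, and Corollary 6 applies.

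For (b), record the signal in the state, and let $\mathcal P_i(s)$ be the convex hull of the kernels obtained in this way from the actions $b$. The minimiser gains nothing from his own hidden past actions. Indeed, replacing his mixed action by its conditional expectation, given $i$ and the visible path, preserves the law of visible paths and the expected rewards. Hence the discounted value is
$$\sup_\sigma\sum_iq_i\inf_{\pi_i}{\Pr}^{\sigma,\pi_i}(\text{win})=V(s,q),$$
and Corollary 6 applies again. ∎

## B Generation of Strategies

We prove Theorem 4. Fix the basic model of Proposition 8. Call $v\in\mathcal H$ *computable* if one can compute bodies that are rational polytopes and approximate each $X_t(v)$ from inside to any requested precision.

**If $v$ is computable, then so is $\Psi_j(v)$, uniformly in $v$.** By non-expansiveness, we may assume that the bodies $X_t(v)$ are rational polytopes. Redirect all transitions into a state $t$ of priority greater than $j$ to a fresh copy of $t$. Give this copy one action for each vertex $y$ of $X_t(v)$. In environment $i$, that action leads to a winning sink with probability $y_i$, and to a losing sink otherwise.

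By (C$_j$) and (N$_j$), the achievable sets of the new model at the original states have support functions $\Psi_j(v)$. Algorithm 1 approximates them from outside. Inner polytopes are obtained by taking the points of a fine grid in the outer approximation and lowering them by the error bound.

**The construction in (C$_j$) is effective** for computable $v$ and rational $x$ and $\varepsilon$, with rational probabilities and rational vectors $y_\xi$. We argue by induction on $j$.

- For $j=0$, search for a rational $\alpha$ and rational points $y_{a,t}$ in the inner polytopes that satisfy (2) up to $\varepsilon$. The test is decidable, and the search succeeds by continuity.
- For even $j>0$, the function $u=\Psi_j(v)$ is computable, and each round is a call to the procedure for $j-1$.
- For odd $j$, the function $u$ and all iterates $u_l$ are computable. So we can find an $l$ with $\max(u-u_l)<\varepsilon/2$, and then call the procedure for $j-1$ in each of the $l$ rounds.

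A finite path meets only finitely many rounds, so the resulting strategy is computable.

Finally, compute a body $X^*\supseteq\mathfrak A$ with $h_{X^*}\le h_{\mathfrak A}+\varepsilon/4$. Let $G$ be a rational grid in the cube that contains $0$ and has mesh at most $\varepsilon/4$. Output
$$X=\{(y-\tfrac\varepsilon2\mathbf 1)^+:y\in G\cap X^*\}.$$
For $y\in G\cap X^*$, the vector $(y-\frac\varepsilon4\mathbf 1)^+$ lies in $\mathfrak A$. So (C$_d$) with precision $\varepsilon/4$ yields a computable strategy that achieves $(y-\frac\varepsilon2\mathbf 1)^+$, and Proposition 8 transfers it to the RMDP. Rounding any point of $\mathfrak A$ down to the grid shows that it is at most $x+\varepsilon\mathbf 1$ for some $x\in X$. ∎

## C Other Queries: Total Rewards

Let $r_1,\dots,r_m$ assign non-negative rational rewards to state-action pairs, and let $r=\sum_jr_j$. Assume that a rational $R\ge1$ is given that bounds the expected total of $r$ from every state, under every strategy and nature. This is stronger than the reward-finiteness assumption of [21], which concerns only strategies that meet the reachability bounds. For step-bounded rewards, it holds after adding a step counter.

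**Proposition 15.** *Under this assumption, Theorem 4 extends to any combination of ω-regular objectives with lower and upper bounds on the expected totals of $r_1,\dots,r_m$.*

*Proof.* For a rational $0<\eta\le1/R$, let playing $a$ in $s$ lead to a new sink $\bot_j$ with probability $\eta r_j(s,a)$, for each $j$, and otherwise proceed as before. Declare the old objectives false on paths that enter a sink. Strategies and natures are unaffected, and the probability of each old objective drops by at most $\eta R$.

Write $r_j(k)$ for the reward at step $k$. With expectations taken in the original model,
$$\Pr(\text{reach }\bot_j)=\mathbb E\sum_k\eta\,r_j(k)\prod_{l<k}\big(1-\eta\,r(l)\big).$$
The product is at least $1-\eta\sum_{l<k}r(l)$. Hence, for every strategy and nature,
$$0\le\mathbb E\sum_kr_j(k)-\frac{\Pr(\text{reach }\bot_j)}{\eta}\le\eta\,\mathbb E\sum_lr(l)\sum_{k>l}r_j(k)\le\eta R^2 .$$
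Replace a lower reward bound by the objective of reaching $\bot_j$, and an upper bound by its complement. Applying Theorem 4 with precision $\eta\varepsilon$ and rescaling gives total error at most $\varepsilon+2\eta R^2$, which can be made arbitrarily small. ∎
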